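\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{A $5/4$-Approximation for Network Search, and\\ the Exact Solution on Five or More Parallel Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gal's search game, a Searcher leaves the root of a network and tries to minimize the expected time to reach an immobile Hider. Lidbetter showed that a Random Chinese Postman Tour (RCPT) is always within a factor $4/3$ of optimal, and that it can lose a factor of about $1.28$. We give a polynomial time strategy that is within a factor $5/4$ of optimal on every network. It is built from a strategy for two nodes joined by parallel arcs of unequal lengths, and for these networks we obtain exact solutions. If the root is joined to a second node by an odd number $n\ge5$ of arcs, of total length $\mu$, and the two shortest have lengths $a\le b$, then the value of the game is
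\[
\frac{\mu}{2}+\frac{b}{2\mu}\Big((a+b)\ln\Big(1+\frac ab\Big)-a\Big).
\]
The same formula holds for three arcs if $a\le 4b/5$ or if the two longest are equal. We give optimal strategies for both players. Finally, when the Searcher may choose her starting point, we show that the approximation ratio of a Random Chinese Postman Path is exactly $6/5$ on bridgeless networks and at most $(1+\sqrt2)/2\approx1.207$ on all networks.
\end{abstract}
{\bf Keywords:} search games; networks; approximation algorithms; Chinese Postman Tour

\section{Introduction}

The search game of Gal \cite{Gal79}, which goes back to Isaacs \cite{Isaacs}, is played on a network with a root node. A \emph{Hider} picks any point of the network, and a \emph{Searcher} travels from the root at unit speed until she reaches him. The payoff to the Hider is the time this takes.

The standard strategy for the Searcher is a \emph{Random Chinese Postman Tour} (RCPT): she takes a shortest closed walk covering the network and follows it in a random direction. Building on work of Reijnierse and Potters \cite{RP}, Gal \cite{Gal01} proved that this is optimal precisely on the \emph{weakly Eulerian} networks, those that fall into Eulerian pieces when their bridges are deleted. Two results are known beyond this class. Pavlovi\'c \cite{Pav} solved the game on two nodes joined by an odd number of arcs of equal length. For three unit arcs, a problem discussed in \cite{Gal80} and studied in discrete form in \cite{Bostock}, the value is $(4+\ln2)/3$. Lidbetter \cite{Lid} proved that a RCPT has \emph{approximation ratio} $4/3$: its worst expected search time is at most $4/3$ times the value. To our knowledge this is the best ratio proved for any polynomial time strategy. A finer analysis of the RCPT cannot reduce it below $6/(4+\ln2)\approx1.278$, which is its ratio on three unit arcs.

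In this paper we go beyond both results, and we use progress on the first to improve the second.

In Section~\ref{sec:parallel} we solve the game on any odd number $n\ge5$ of parallel arcs of arbitrary lengths. The value depends only on the total length and the two shortest arcs. The same formula holds for three arcs of lengths $a\le b\le c$ when $a\le4b/5$ or $b=c$. For the other three-arc networks we prove only upper and lower bounds. As in the equal length strategies of \cite{Gal80,Pav}, the Searcher sometimes makes a \emph{probe}, going a random distance into an arc and turning back, and the Hider uses an exponential density. Our proof that the Hider's strategy works against every search is a short accounting argument, and it includes Pavlovi\'c's theorem as a special case.

In Section~\ref{sec:general} we obtain the ratio $5/4$ on all networks. The Searcher has no need to return to the root, so we consider shortest covering walks that end elsewhere. Once the bridges between its ends are tripled, such a walk splits into three walks with common ends, which she can treat as the arcs of a three-arc network. She uses either this strategy or a RCPT, whichever has the better guarantee. The analysis rests on a new lower bound on the value, which detects the retracing forced by nodes of odd degree. Its Hider distribution is of the Equal Branch Density type used in \cite{Gal79,Gal01,Alp11b}.

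Section~\ref{sec:related} takes up the two questions with which \cite{Lid} ends. The first concerns the game with an arbitrary starting point, where a \emph{Random Chinese Postman Path} is known to be optimal on trees and on some larger classes \cite{DG,Alp08,ABG}. We show that its ratio is exactly $6/5$ on bridgeless networks and at most $(1+\sqrt2)/2$ in general. The second concerns the find-and-fetch game of \cite{Alp11a} on arbitrary networks. When the return speed equals the search speed, we reduce the general guarantee from $4$ to $1.57$.

Among related work, von Stengel and Werchner \cite{vSW} proved that a discrete version of the game is NP-hard. Alpern and Lidbetter \cite{AL} obtained ratios close to $1.2$ for \emph{expanding} search, a different model in which retracing is free. Approximation of the competitive ratio of a network is studied in \cite{AngL}, and networks with randomly available arcs in \cite{GS}. For a general account of search games see \cite{AG}.

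\section{Preliminaries}

A network $Q$ is a finite connected multigraph whose arcs are intervals of positive length, with a root node $O$. We write $\mu(X)$ for the length of $X\subset Q$, and $\mu=\mu(Q)$. A \emph{bridge} is an arc whose removal disconnects $Q$. Let $\mu_1$ be the total length of the bridges and $\mu_2=\mu-\mu_1$.

A \emph{search} is a path $S$ of speed at most $1$ with $S(0)=O$. It may turn round inside an arc. The \emph{search time} $T(S,x)$ is the first time at which $S$ reaches $x$. With mixed strategies the game has a value $V$ (see \cite{AG}). A mixed search strategy \emph{guarantees} $v$ if it finds every point in expected time at most $v$. It has approximation ratio $\alpha$ if it guarantees $\alpha V$.

For $p\in Q$, let $L(p)$ be the least length of a walk from $O$ to $p$ that covers $Q$. Then $\bar\mu=L(O)$ is the length of a Chinese Postman Tour, and a RCPT guarantees $\bar\mu/2$. We use two known facts.

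\begin{proposition}[Edmonds and Johnson \cite{EJ}]\label{prop:EJ}
For a node $p$ we have $L(p)=\mu+\min_J\mu(J)$. Here $J$ ranges over the sets of arcs whose duplication leaves $O$ and $p$ as the only nodes of odd degree, or leaves no such node if $p=O$. A minimizing $J$ can be found in polynomial time.
\end{proposition}

\begin{proposition}[Lidbetter \cite{Lid}, from Bermond, Jackson and Jaeger \cite{BJJ}]\label{prop:BJJ}
Every network satisfies $\bar\mu\le2\mu_1+\frac43\mu_2$.
\end{proposition}

We also need the following observation.

\begin{lemma}\label{lem:double}
Suppose a path of duration $t$ leaves a set of length $W$ unvisited. Then some walk with the same two ends covers $Q$ and has length at most $t+2W$.
\end{lemma}

\begin{proof}
The visited set is connected, so the unvisited set is a finite union of intervals. Each component of its closure meets the path. At a meeting point, insert a tour that traverses this component twice.
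\end{proof}

\section{Parallel arcs}\label{sec:parallel}

In this section $Q$ consists of $n$ arcs joining $O$ to a second node $P$. For even $n$ it is Eulerian and $V=\mu/2$ \cite{Gal79}, so we assume that $n\ge3$ is odd. For $0<a\le b$, define
\[
\omega(a,b)=(a+b)\ln(1+a/b)-a,\qquad \beta(a,b)=b\,\omega(a,b)/2 .
\]

\begin{thm}\label{thm:parallel}
Let $n\ge3$ be odd, and let $a\le b$ be the lengths of the two shortest arcs. Then
\begin{equation}\label{eq:value}
V\ge\frac\mu2+\frac{\beta(a,b)}{\mu}.
\end{equation}
Equality holds if $n\ge5$, or if $n=3$ and $a\le4b/5$. If $n=3$ and the longest arc has length $c$, then
\begin{equation}\label{eq:three}
V\le\frac\mu2+\frac{\beta(a,(b+c)/2)}{\mu},
\end{equation}
so equality also holds in (\ref{eq:value}) when $b=c$.
\end{thm}

Call the two shortest arcs $A$ and $B$. The \emph{depth} of a point is its distance from $P$ along its own arc. We write $\omega=\omega(a,b)$, $\beta=\beta(a,b)$ and
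\[
s=a+b,\qquad y_0=\frac s2\ln\frac sb=\frac{a+\omega}2 .
\]
The function $f(x)=(1+x)\ln(1+x)-x$ is convex with $f(0)=0$, so $f(x)/x$ is increasing. Since $\omega=bf(a/b)$, it follows that
\begin{equation}\label{eq:omega}
0<\omega\le(2\ln2-1)a<0.387a .
\end{equation}
In particular $y_0<a$.

\subsection{The Searcher's Strategy}

An ordering of the arcs defines an Eulerian trail from $O$ to $P$, in which the arcs in odd positions are traversed towards $P$. If $A$ comes last, the Searcher may add a probe of depth $Y$: when she is at $P$ with two arcs left, she walks distance $Y$ into $A$ and back, and then continues. The value $Y=0$ means that there is no probe. We always use the distribution
\[
\Pr(Y>y)=G(y):=\tfrac12\big(1-e^{2(y-y_0)/s}\big)\quad(0\le y\le y_0),
\]
with $G(y)=0$ for $y\ge y_0$. On $(0,y_0)$ we have $sG'=2G-1$. Also
\begin{equation}\label{eq:G}
\Pr(Y>0)=\frac a{2s}\le\frac14,\qquad \mathbb E Y=\frac{y_0-sG(0)}2=\frac\beta{2b}.
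\end{equation}
For a random ordering and an arc $X$, let $t_X$ be the expected time at which the trail, without the probe, passes the midpoint of $X$.

\begin{lemma}\label{lem:probe}
Suppose that $A$ is always in an odd position and is last whenever $Y>0$. Suppose also that, given any positive value of $Y$, the arc before $A$ has expected length $b$. Then every point of $A$ is found in expected time at most $t_A$.
\end{lemma}

\begin{proof}
Without the probe, the point at depth $y$ is passed in expected time $t_A+a/2-y$. A probe deeper than $y$ saves $s-2y$ on average, and any other probe costs $2Y$. So the expected search time is at most $t_A$ plus
\[
\frac a2-y-(s-2y)G(y)-\int_0^y2uG'(u)\,du .
\]
This expression vanishes at $y=0$. Its derivative is $-1+2G-sG'$, which is $0$ for $y<y_0$ and $-1$ for $y>y_0$.
\end{proof}

The proof does not require $b$ to be the length of an arc. We may therefore use any number at least $a$ in its place, and this gives the strategy that we shall need for general networks.

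\begin{lemma}\label{lem:three}
On three arcs of lengths $a\le b\le c$, an explicit strategy guarantees the right-hand side of (\ref{eq:three}). This is at most $(4+\ln2)\mu/9$.
\end{lemma}

\begin{proof}
Put $\bar b=(b+c)/2$ and $\bar\beta=\beta(a,\bar b)$, and define $G$ using $\bar b$ in place of $b$. The Searcher takes $A$ first with probability $\pi=\frac12-\bar\beta/(2\bar b\mu)$, and last otherwise. She orders the other two arcs by an independent coin toss. Since $1-\pi\ge1/2$, we can give $Y$ the required distribution while probing only when $A$ is last.

By Lemma~\ref{lem:probe}, the points of $A$ are found in expected time at most $a/2+2\bar b(1-\pi)=\mu/2+\bar\beta/\mu$. The other two arcs form a cycle, which is traversed in a random direction, and the probe delays each of them for just one outcome of the coin toss. By (\ref{eq:G}), their points are found in expected time at most $\pi a+\bar b+\bar\beta/(2\bar b)=\mu/2+\bar\beta/\mu$.

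With $x=a/\bar b\le1$ we have $\bar\beta/\mu^2=f(x)/(2(2+x)^2)$. Both $f(x)/x$ and $x/(2+x)^2$ increase on $(0,1]$, so this is at most $(2\ln2-1)/18$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $n\ge5$, or if $n=3$ and $a\le4b/5$, the Searcher can guarantee $\mu/2+\beta/\mu$.
\end{lemma}

\begin{proof}
Let $\delta=\beta/(b\mu)=\omega/(2\mu)$. We shall give a random ordering with these properties.
\begin{itemize}
\item[(i)] The arc $A$ is always in an odd position. Each other arc is in an odd position with probability $1/2$.
\item[(ii)] The ordering ends with $B,A$ with probability at least $a/(2s)$.
\item[(iii)] $t_X=\mu/2+\delta b$ for all $X\ne B$, and $t_B=\mu/2+\delta b-\delta\mu$.
\end{itemize}
By (ii), the probes can be confined to orderings that end with $B,A$. They then delay $B$ by $2\,\mathbb EY=\delta\mu$ on average, and they do not affect arcs other than $A$ and $B$. By (i), (iii) and Lemma~\ref{lem:probe}, every point is found in expected time at most $\mu/2+\delta b$, as required.

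For $n\ge5$, let $E$ be a uniformly random ordering of the other $n-2$ arcs. Let $E_1$ be its first arc and $E'$ the rest. Use the following distribution.
\[
\begin{array}{c|ccccc}
\text{ordering}&E,B,A&A,B,E&A,E,B&B,E,A&B,E_1,A,E'\\ \hline
\text{probability}&\frac14&\frac14&\frac14-\delta&\frac14-\frac{\delta}{n-3}&\frac{(n-2)\delta}{n-3}
\end{array}
\]
Property (i) is clear for $A$ and $B$. It follows for the other arcs by symmetry, as there are $(n-1)/2$ even positions. Property (ii) follows from (\ref{eq:G}). The arc $B$ precedes any given other arc with probability $1/2+\delta$, and every pair not involving $B$ appears in each order with probability $1/2$. This gives (iii).

For $n=3$, call the third arc $C$ and put $\delta_1=\frac{(a+c)\delta}{2(b+c)}$ and $\delta_2=\frac{(a+2b+c)\delta}{2(b+c)}$. Use the distribution
\[
\begin{array}{c|cccc}
\text{ordering}&C,B,A&A,B,C&A,C,B&B,C,A\\ \hline
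\text{probability}&\frac14-\delta_1&\frac14+\delta_1&\frac14-\delta_2&\frac14+\delta_2
\end{array}
\]
Property (i) is clear, and (iii) follows from $\delta_2-\delta_1=\delta b/(b+c)$ and $\delta_1+\delta_2=\delta\mu/(b+c)$. If $a\le4b/5$, then $a/(2s)\le2/9$ and $\mu\ge7a/2$. By (\ref{eq:omega}), $\delta_1\le\omega/(4\mu)<0.387/14<1/36$, which gives (ii). In both tables the probabilities are nonnegative, again by (\ref{eq:omega}).
\end{proof}

\subsection{The Hider's Strategy}

On every arc we place mass $F(y)$ within depth $y$, where
\[
F(y)=\begin{cases}s(1-e^{-2y/s})&0\le y\le y_0,\\ a&y_0\le y\le a,\\ y&y\ge a.\end{cases}
\]
The mass of each arc equals its length. The Hider uses this distribution, divided by $\mu$.

Put $\varphi(y)=F(y)-y$ and $\psi(y)=2y-F(y)$. The density is at most $2$ everywhere, and at least $1$ on $[0,y_0]$. Hence $\psi$ is nondecreasing, with $\psi(y_0)=\omega$. Also $\varphi$ is nondecreasing on $[0,y_0]$, and $0\le2\varphi\le a-\omega$ everywhere. Differentiation, using $F'=2(s-F)/s$ on $[0,y_0]$, shows that
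\begin{equation}\label{eq:Psi}
\Psi(u):=2\int_0^u\varphi\,dF=\begin{cases}\psi(u)\,(s-F(u))&u\le y_0,\\ \omega b=2\beta&u\ge y_0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:hider}
Against this distribution, every search has expected search time at least $\mu/2+\beta/\mu$.
\end{lemma}

The idea is as follows. Compared with a uniform Hider, an arc searched towards $P$ costs the Searcher an extra $\beta/\mu$, and an arc searched from $P$ saves her the same amount. An Eulerian trail has one more arc of the first kind than of the second. We show that any further saving is cancelled by the delay to the next arc searched from $P$.

\begin{proof}
A \emph{visit} is a maximal time interval spent in the interior of an arc. It is a \emph{probe} if it ends at the node where it began, and a \emph{crossing} otherwise. We may assume that the search consists of finitely many visits and covers $Q$. Indeed, given a search of finite expected search time, stop it at a large time, go to a node and cross every arc. Then delete all probes that stay within a very small distance of their node. This increases the expected search time by arbitrarily little.

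The \emph{excess} of a visit is its duration minus the mass found during it. It is nonnegative, because the density is at most $2$ and each arc has mass equal to its length. Let $\ell_j$ be the length of arc $j$, let $m_j(t)$ be the mass found on it by time $t$, and let $m=\sum_jm_j$. Let $z_j(t)$ be the time spent so far on arc $j$, minus $m_j(t)$. The expected search time is
\[
\frac1\mu\int t\,dm=\frac\mu2+\frac1\mu\int(t-m)\,dm ,
\]
so it suffices to show that $I:=\int\sum_jz_j\,dm\ge\beta$.

\medskip\noindent\emph{Step 1: a single arc.}
We first bound $\sigma_j=\int z_j\,dm_j$. Consider the moment when the point at depth $y$ on arc $j$ is first reached. All earlier visits to this arc were probes. Let those from $P$ have total duration $t_P$ and greatest depth $u'$, with $u'=0$ if there were none. Let those from $O$ have least depth $v$, with $v=\ell_j$ if there were none. The latter found mass $m_O=\ell_j-F(v)$ and took time at least $2(\ell_j-v)=2m_O+2\varphi(v)$. Put
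\[
\zeta=t_P-F(u')+m_O .
\]
This is the total excess of the probes from $P$ plus the mass found by the probes from $O$. So it is nonnegative and does not decrease with time. The current visit has lasted at least $\ell_j-y$ if it began at $O$, and at least $y$ if it began at $P$. Therefore
\begin{align}
z_j&\ge\varphi(y)+\zeta&&\text{in a visit from }O,\label{eq:fromO}\\
z_j&\ge-\varphi(y)+\zeta+F(u')+2\varphi(v)&&\text{in a visit from }P.\label{eq:fromP}
\end{align}

Call a visit \emph{late} if, when it begins, the unfound mass on its arc is at most $\omega$. Then (\ref{eq:fromO}) also holds in a late visit from $P$. For if $v\ge y_0$ then $F(u')\ge a-\omega\ge2\varphi(y)$, and if $v<y_0$ then $\varphi(v)\ge\varphi(y)$.

The \emph{key visit} of an arc is its last visit from $P$ that finds positive mass and is not late. If arc $j$ has no key visit, then (\ref{eq:fromO}) and (\ref{eq:Psi}) give $\sigma_j\ge\beta$.

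Suppose that arc $j$ has a key visit. Let $e_j$ and $r_j$ be the masses found on the arc before and after this visit, and let $u_j$ be the greatest depth of a point first reached during it. Then
\begin{equation}\label{eq:masses}
\ell_j-e_j>\omega,\qquad F(u_j)+e_j+r_j\ge\ell_j .
\end{equation}
During the key visit, (\ref{eq:fromP}) gives $z_j\ge-\varphi(y)+e_j$. If the key visit is a crossing, then $r_j=0$. If it is a probe, it lasts at least $2u_j$. From then on, both $\zeta$ and the total excess of the visits to arc $j$ are at least $\psi(u_j)+e_j$. Now apply (\ref{eq:fromP}) to the points of depth less than $u_j$ and (\ref{eq:fromO}) to the others. In either case we obtain
\begin{equation}\label{eq:sigma}
\sigma_j\ge\beta-\Psi(u_j)+\omega e_j+\psi(u_j)r_j .
\end{equation}

\medskip\noindent\emph{Step 2: delays between arcs.}
Number the arcs that have key visits $1,\dots,k$, in the order of those visits. For $j<k$, let $w_j$ be the total excess of the visits to arcs other than $j+1$ that precede the key visit of $j+1$. The sum of the $z_i$ over those other arcs is nonnegative whenever mass is being found on arc $j+1$, and it is at least $w_j$ from the key visit on. The same nonnegativity holds for every arc, so
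\[
I\ge\sum_{j=1}^n\sigma_j+\sum_{j<k}w_j(\ell_{j+1}-e_{j+1})\ge\sum_{j=1}^nK_j ,
\]
where $K_j=\sigma_j$ for $j>k$, where $K_k=\sigma_k-\omega e_k$, and where
\[
K_j=\sigma_j-\omega e_j+D_j,\qquad D_j=w_j(\ell_{j+1}-e_{j+1})+\omega e_{j+1}\qquad(j<k).
\]
By (\ref{eq:sigma}), $K_j\ge-\beta$ for all $j$. Call arc $j$ \emph{good} if $K_j\ge\beta$, and \emph{bad} otherwise. Arcs without key visits are good. We shall use the fact that any two arcs have total length at least $s$. Note also that by (\ref{eq:masses}),
\begin{equation}\label{eq:D}
D_j\ge\omega(w_j+\ell_{j+1}-\omega)\quad\text{whenever }w_j\ge\omega .
\end{equation}

We claim that arc $j$ is good if $j<k$ and its key visit is a probe. In this case $w_j\ge\psi(u_j)+e_j$. First suppose $u_j\le a$, and put $q=\psi(\min\{u_j,y_0\})\le\omega$. Then $\Psi(u_j)=q(s-F(u_j))$ and $D_j\ge q(\ell_{j+1}+e_j)$. Hence by (\ref{eq:masses}) and (\ref{eq:sigma}),
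\[
K_j\ge\beta+q\big(F(u_j)+r_j+e_j+\ell_{j+1}-s\big)\ge\beta .
\]
Now suppose $u_j>a$. Then $\psi(u_j)=F(u_j)=u_j>\omega$, so $w_j\ge\max\{\omega,\ell_j-r_j\}$. By (\ref{eq:sigma}) and (\ref{eq:D}),
\[
K_j\ge-\beta+\omega(\ell_j+\ell_{j+1}-\omega)\ge-\beta+\omega b=\beta .
\]
This proves the claim.

\medskip\noindent\emph{Step 3: counting.}
Let $j<k$ be bad. Its key visit is then a crossing from $P$ to $O$. Before the key visit of $j+1$, the Searcher must cross back to $P$ along some arc $i$. Suppose this crossing were late. Then $i\ne j+1$ and $w_j\ge\ell_i-\omega\ge\omega$. By (\ref{eq:D}) and (\ref{eq:omega}) we would have $K_j\ge-\beta+\omega(s-2\omega)\ge\beta$, a contradiction.

So the crossing is not late, and in particular it is the first crossing of arc $i$. Either $i$ has no key visit, or its key visit is a probe that precedes the key visit of $j+1$. In both cases $i$ is good. Different bad arcs $j<k$ give different arcs $i$. None of these is the arc by which the Searcher first reaches $P$, and that arc is also good, since it has no key visit. Hence, even if arc $k$ is bad, there are at least as many good arcs as bad ones. As $n$ is odd, there are more, and so $I\ge\beta$.
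\end{proof}

Theorem~\ref{thm:parallel} follows from Lemmas~\ref{lem:three}, \ref{lem:upper} and \ref{lem:hider}.

\section{Arbitrary networks}\label{sec:general}

We now let $Q$ be any rooted network.

\begin{thm}\label{thm:main}
For every network, a strategy for Gal's game with approximation ratio $5/4$ can be constructed in polynomial time. It is either a RCPT, or the strategy of Lemma~\ref{lem:three} applied to three walks that together cover the network.
\end{thm}

For a point $p$ not in the interior of a bridge, let $d_1(p)$ be the total length of the bridges that separate $p$ from $O$. Define
\[
\Lambda=\min\{L(p)+2d_1(p): p\text{ is a node}\}.
\]
Then $\Lambda\le\bar\mu$, and $\Lambda$ can be computed in polynomial time by Proposition~\ref{prop:EJ}. Moreover,
\begin{equation}\label{eq:Lambda}
L(x)+2d_1(x)\ge\Lambda\quad\text{for every $x$ not in the interior of a bridge.}
\end{equation}
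To see this, subdivide a non-bridge arc at $x$. Proposition~\ref{prop:EJ} expresses $L(x)$ as a minimum of affine functions of the position of $x$. So $L$, which is continuous, is least at an end of the arc, while $d_1$ is constant on it.

We show that a small $\Lambda$ gives the Searcher a good strategy, and a large $\Lambda$ gives the Hider one.

\begin{lemma}\label{lem:walks}
A strategy that guarantees $(4+\ln2)\Lambda/9$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Let the node $p$ attain $\Lambda$. If $p=O$, a RCPT will do. Otherwise, duplicate the arcs of a minimizing set $J$ from Proposition~\ref{prop:EJ}, and add two further copies of each bridge separating $p$ from $O$. The resulting multigraph has length $\Lambda$, and its nodes of odd degree are $O$ and $p$. So every cut separating $O$ from $p$ has an odd number of arcs. This number cannot be $1$, because of the added copies. By Menger's theorem there are three arc-disjoint paths from $O$ to $p$, and a maximum flow computation finds them.

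Deleting these paths leaves all degrees even. Each remaining component has an Eulerian tour and meets one of the paths, and we splice the tour into that path. We now have three walks from $O$ to $p$, of total length $\Lambda$, that cover $Q$. They define a map from a three-arc network of length $\Lambda$ onto $Q$, which preserves the root and does not increase distances. The image of the strategy of Lemma~\ref{lem:three} has the required guarantee.
\end{proof}

On a bridgeless network, $\Lambda$ is the length of a shortest covering walk from the root. The constant in Lemma~\ref{lem:walks} is best possible, since it is attained by three equal arcs.

The next lemma adds a term to the bound $V\ge\mu_1+\mu_2/2$ of \cite{Lid}.

\begin{lemma}\label{lem:lower}
Let $\lambda=\max\{0,\Lambda-\mu_2-3\mu_1\}$. Then
\[
V\ge V_0:=\mu_1+\frac{\mu_2}2+\frac{\lambda^2}{2\mu_2},
\]
where the last term is taken to be $0$ if $\mu_2=0$.
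\end{lemma}

\begin{proof}
For a bridge $e$, let $Q_e$ be the component not containing $O$ that remains when the interior of $e$ is deleted. We define probability measures $h_e$ on $Q_e$, working towards the root. For $R=Q_e$ or $R=Q$, put
\[
\nu_R=(\text{length measure on the non-bridge arcs of }R)+\sum_{\text{bridges }e'\subset R}2\mu(e')\,h_{e'} .
\]
Let $h_e$ be $\nu_{Q_e}$ scaled to have mass $1$, or the unit mass on $Q_e$ if this is a single node. The measure $\nu=\nu_Q$ has mass $M=\mu_2+2\mu_1$, and the Hider uses $\nu/M$. By induction along the bridges from $e$ to the root, the restriction of $\nu$ to $Q_e$ has the form $M_eh_e$, with $0<M_e\le M$.

Fix a search that finds the Hider with probability $1$, and order the hiding points by their search times. Treat each atom of $\nu$ as an ordered interval of copies of one point. For a hiding point $x$, let $U(x)$ be the $\nu$-mass and $g_e(x)$ the $h_e$-mass of the points after $x$. Under the Hider's distribution, $U$ is uniform on $[0,M]$. Given that $x\in Q_e$, the variable $g_e$ is uniform on $[0,1]$. So the function
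\[
Z(x)=\sum_{e:\,x\in Q_e}\mu(e)\,(2g_e(x)-1)
\]
satisfies $\int Z\,d\nu=0$.

Let $t$ be the search time of $x$, and let $W$ be the length of the non-bridge arcs that is still unvisited at time $t$. Then $U=W+2\sum_e\mu(e)g_e$. By time $t$, each bridge with $x\in Q_e$ has been crossed at least once, and each other bridge with $g_e<1$ at least twice. Hence
\begin{equation}\label{eq:first}
t\ge\mu_2-W+d_1(x)+2\sum_{e:\,x\notin Q_e}\mu(e)(1-g_e)=M-U+Z .
\end{equation}
The unvisited part of $Q$ has length at most $W+\sum_{e:\,x\notin Q_e}\mu(e)g_e$, and this is at most $U-Z-d_1(x)$. By Lemma~\ref{lem:double} and (\ref{eq:Lambda}),
\begin{equation}\label{eq:second}
t\ge\Lambda-2U+2Z .
\end{equation}

Let $0\le\theta\le M/2$. We use (\ref{eq:second}) where $U\le\theta$, and (\ref{eq:first}) elsewhere. Let $y_e\le\theta$ be the $\nu$-mass of the points of $Q_e$ with $U\le\theta$. These are the last points of $Q_e$ in the order, so
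\[
\int_{U\le\theta}Z\,d\nu=\sum_e\mu(e)\Big(\frac{y_e^2}{M_e}-y_e\Big)\ge\mu_1\Big(\frac{\theta^2}M-\theta\Big).
\]
Here we used $M_e\le M$ and the fact that $y^2/M-y$ decreases on $[0,M/2]$. It follows that
\[
\int t\,d\nu\ge\frac{M^2}2+\int_{U\le\theta}(\Lambda-M-U+Z)\,d\nu
\ge\frac{M^2}2+\theta(\Lambda-M-\mu_1)-\frac{\theta^2\mu_2}{2M}.
\]
If $\lambda=0$, take $\theta=0$. Otherwise $0<\lambda\le\bar\mu-M\le\mu_2/3$ by Proposition~\ref{prop:BJJ}, so we may take $\theta=M\lambda/\mu_2$. Dividing by $M$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $2(4+\ln2)/9<1.043$. The Searcher uses a RCPT if $\bar\mu\le1.043\Lambda$, and the strategy of Lemma~\ref{lem:walks} otherwise. She guarantees $v=\frac12\min\{\bar\mu,1.043\Lambda\}$. We show that
\begin{equation}\label{eq:54}
v\le\tfrac54V_0 .
\end{equation}
If $\mu_2=0$, then $v\le\mu_1=V_0$. Otherwise, rescale so that $\mu_2=1$. Then $\bar\mu\le\frac43+2\mu_1$ and $\Lambda\le1+3\mu_1+\lambda$. Bounding the minimum by a weighted average,
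\begin{align*}
2v&\le0.56\,(\tfrac43+2\mu_1)+0.44\cdot1.043\,(1+3\mu_1+\lambda)\\
&\le1.206+2.5\mu_1+0.46\lambda\\
&\le1.25\,(1+2\mu_1+\lambda^2).
\end{align*}
The last step uses $0.46\lambda\le0.043+1.25\lambda^2$. This proves (\ref{eq:54}), and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\section{Two related games}\label{sec:related}

\subsection{Arbitrary Starting Point}

Suppose that the Searcher may start wherever she likes. A \emph{Chinese Postman Path} is a shortest walk covering $Q$, with both ends free. Let $L^*$ be its length. A Random Chinese Postman Path follows it in a random direction, and so guarantees $L^*/2$.

\begin{thm}\label{thm:arb}
In the game with an arbitrary starting point, a Random Chinese Postman Path has approximation ratio $(1+\sqrt2)/2$ on every network. On bridgeless networks it has ratio $6/5$, and no smaller constant is valid for this class.
\end{thm}

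\begin{proof}
Write $L^*=(1+\tau)\mu$, where $0\le\tau\le1$. Let the Hider be uniformly distributed. The length $U$ that is unvisited when he is found is uniform on $[0,\mu]$. By Lemma~\ref{lem:double}, the search time is at least $\max\{\mu-U,L^*-2U\}$, which has mean $(1+\tau^2)\mu/2$. So the ratio is at most $(1+\tau)/(1+\tau^2)$. This function increases up to $\tau=\sqrt2-1$, where it attains its maximum $(1+\sqrt2)/2$. If $Q$ is bridgeless, Proposition~\ref{prop:BJJ} gives $\tau\le1/3$, so the ratio is at most $6/5$.

For the last claim, take $N$ copies of the network with three unit arcs and identify their roots. A covering walk spends time at least $4$ in each copy, except perhaps in two copies containing its ends. So $4N-2\le L^*\le4N<2\mu$. A Chinese Postman Path therefore visits some point only once, and the expected search time of that point is $L^*/2\ge2N-1$.

Instead, let the Searcher start at the common node and make two rounds, each time taking the copies in random order. In the first round she goes round two randomly chosen arcs of each copy. In the second she goes out and back along the third arc. This guarantees $\frac23(N+1)+\frac13(3N+1)=5N/3+1$. The ratio therefore tends to $6/5$ as $N\to\infty$.
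\end{proof}

\subsection{Find-and-Fetch}

In the game of \cite{Alp11a}, the Searcher starts at $O$ and the payoff is $T(S,x)+d(x)/\rho$. Here $d(x)$ is the distance from $x$ to $O$, and $\rho>0$ is the return speed. For arbitrary networks, \cite{Lid} gives the ratio $2(1+1/\rho)$.

\begin{thm}
In the find-and-fetch game on any network, the strategy of Theorem~\ref{thm:main} has approximation ratio
\[
\min\Big\{\frac94,\ \frac58+\sqrt{\frac{25}{64}+\frac1{2\rho}}\Big\}.
\]
\end{thm}

\begin{proof}
Let $d_{\max}$ be the maximum of $d$. By (\ref{eq:54}), the expected payoff is at most $\frac54V_0+d_{\max}/\rho$. The value is at least $\max\{V_0,d_{\max}/\rho\}$, which gives the ratio $9/4$.

For almost every $r\in(0,d_{\max})$, the points at distance $r$ from $O$ form a finite separating set containing no node. It therefore contains either a point of a bridge or two points of non-bridge arcs. In the measure $\nu$ of Lemma~\ref{lem:lower}, twice the length of each bridge is placed beyond that bridge. Hence $\int d(x)\,d\nu\ge\int_0^{d_{\max}}2r\,dr=d_{\max}^2$. Since $M\le2V_0$, the value is at least $V_0+d_{\max}^2/(2\rho V_0)$. Putting $z=d_{\max}/V_0$, the ratio is at most $(5\rho/4+z)/(\rho+z^2/2)$. The maximum of this over $z$ is the second expression in the statement.
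\end{proof}

\section{Conclusion}

A single probe of random depth is enough to search five or more parallel arcs optimally, whatever their lengths. The same device, applied to three covering walks and combined with the RCPT, gives a guarantee of $5/4$ on all networks, which the RCPT alone cannot match.

Three questions remain open. For three arcs with $4b/5<a\le b<c$, we have only placed the value between (\ref{eq:value}) and (\ref{eq:three}). On networks with bridges, the worst ratio of a Random Chinese Postman Path lies between $6/5$ and $(1+\sqrt2)/2$. Finally, we do not claim that the analysis of Theorem~\ref{thm:main} is tight, although the networks in the proof of Theorem~\ref{thm:arb} show that our strategy can lose a factor arbitrarily close to $6/5$. On those networks a good search passes through every copy twice, at widely separated times. It would be interesting to know whether such searches can be found efficiently in general.

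\end{document}
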